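\documentclass[a4paper]{amsart}

\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\B}{\mathcal B}
\renewcommand{\d}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\la}{\lessapprox}
\newcommand{\ga}{\gtrapprox}
\allowdisplaybreaks

\begin{document}

\title[Classification with power law loss]{Sharp error estimates for classification problems with power law loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider two-layer ReLU networks of unbounded width in the limit of vanishing regularization, on noiseless problems whose classes touch and depend on a single coordinate. We show that the tail of the loss function determines the exponent of the learning curve. For a positive data density in dimension $d\geq4$ and a power law tail of order $0<\beta<1$, the test error with $n$ samples is $n^{-1/(1+p\beta)}$ up to logarithms, where $p=2(d-1)/(d+2)$. Each of these losses outperforms cross-entropy by a power of $n$, and the limiting case $\beta=0$ attains the optimal rate $1/n$. For the path-norm, the upper bounds with $p=2$ remain valid when the dimension is much larger than $n$.
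\end{abstract}

\maketitle

\section{Introduction}

Wide neural networks are often trained until every training point is classified correctly, with little explicit regularization. Among the many classifiers which fit the data, risk minimization then selects one according to the tail of the loss function. E and Wojtowytsch \cite{EW} describe this selection by a \emph{margin functional}. An exponential tail, as in cross-entropy loss, maximizes the smallest margin. A power law tail of order $\beta$ maximizes the power mean of order $-\beta$ of all margins. They discuss these functionals for classes of positive distance, and they treat touching classes by explicit regularization. This leaves open how well the selected classifier generalizes when the classes touch, and which tail is preferable.

We answer these questions for two-layer networks when the label depends on one coordinate, with any finite number of sign changes, and the other $d-1$ coordinates are independent of it. To simplify the introduction, we assume that the data density is bounded above and below and that $d\geq 4$, and we omit logarithmic factors. Set $p=2(d-1)/(d+2)$.
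\begin{enumerate}
\item For a power law tail with $0<\beta<1$, the test error with $n$ samples is of exact order
\[
n^{-\frac1{1+p\beta}}.
\]
The share of its norm which the network spends on irrelevant coordinates is of exact order $n^{-(1-\beta)/(1+p\beta)}$.
\item For $\beta=0$, where the geometric mean of the margins is maximized, the error is at most $1/n$. This rate is optimal even among methods which are told the relevant coordinate.
\item For $\beta\geq1$ and for exponential tails, the error is at least $n^{-(d+2)/(3d)}$, and the share of the irrelevant coordinates does not decay at any algebraic rate.
\end{enumerate}
In high dimension, changing only the tail of the loss thus moves the exponent through the whole range from about $1/3$ to $1$, although all these classifiers have zero training error. For the path-norm, the upper bounds also hold with $p=2$ and with constants which do not depend on the dimension.

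The exponent can be guessed as follows. A layer of width $a$ around the class boundary contains about $na$ sample points. Bending the decision boundary by $a$ around each of them costs Barron norm $a\,(na)^{1/p}$ and improves the margin functional by the fraction $a^{1-\beta}$. The two balance at $a=n^{-1/(1+p\beta)}$. The bends carry no information and cause an error of order $a$. To prove the upper bound, we compare the network with its own average over the irrelevant coordinates. The main observation is that a power law forces a uniform gap in the optimality condition for every neuron whose kink comes close to the class boundary.

For linear models, power law tails are known to produce smaller margins than exponential ones, which has been taken as an argument against them \cite{JDST}. They were shown to help under label shift in \cite{WCHH}. The linear classifiers for $\beta=1$ and $\beta=0$ are closely related to distance-weighted discrimination \cite{MTA} and the analytic center machine \cite{TM}. Our data model is a version of the stripe model of Paccolat, Spigler and Wyart \cite{PSW}. Their heuristic boundary layer argument predicts the exponent $(d-1+\xi)/(3d-3+\xi)$ for kernel support vector machines, and the exponent in (3), which serves as our benchmark, is its formal value at $\xi=3$. The compression of irrelevant coordinates during hinge loss training is studied heuristically in \cite{PPGTW}. The closest rigorous result known to us is \cite{SDY}: linear maximum $\ell^1$-margin classifiers in high dimension have error of order $n^{-1/3}$, up to logarithms, even for sparse targets. We are not aware of an earlier result which determines the learning curve of a network as a function of the tail.

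Section \ref{section setting} contains the setting. The upper bounds are proved in Section \ref{section upper} and the lower bounds in Section \ref{section lower}.

\subsection{Notation}

The letters $c,C$ denote positive constants which depend neither on $n$ nor on the sample. An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$. We write $X\la Y$ if there exists $C$ such that $X\leq(\log n)^C\,Y$ with high probability. If $X$ and $Y$ depend on further objects, such as a scale or the choice of a maximizer, the inequality is required for all of them on the same event. Convergence of random quantities means convergence in probability, with the same uniformity. The empirical measure is $\P_n$, and $\P_n[g]=\frac1n\sum_ig(x_i)$. Dyadic numbers are integer powers of two. For symmetrization, contraction and the usual concentration inequalities we refer to \cite{BLM}.

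\section{Classification with touching classes}\label{section setting}

\subsection{Preliminaries}

Let $D=d-1$ and $U=[-1,1]^D$. We write points of $[-1,1]^d$ as $x=(t,z)$ with $t\in[-1,1]$ and $z\in U$.

\begin{definition}
Let $\alpha>-1$ and $J\geq 1$. Let $-1<\tau_1<\dots<\tau_J<1$ and $\rho(t)=\min_j|t-\tau_j|$. A \emph{stripe problem} consists of a distribution $\P$ and a category function $y$ such that
\begin{enumerate}
\item the density of $t$ on $[-1,1]$ lies between $c\rho^\alpha$ and $C\rho^\alpha$,
\item $z$ is independent of $t$, with a distribution $\nu$ on $U$, and
\item $y=y(t)\in\{-1,1\}$ changes sign exactly at $\tau_1,\dots,\tau_J$.
\end{enumerate}
The \emph{error} of a function $h$ is $\err(h)=\P(yh\leq0)$.
\end{definition}

The one-dimensional example of touching classes in \cite[Section 4]{EW} is of this form. For $J\geq2$ the classes are not linearly separable. We call the sets $\{\tau_j\}\times U$ \emph{interfaces} and put
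\[
\gamma=1+\alpha,
\]
so that a layer of width $s$ around an interface has probability of order $s^\gamma$. We fix $r_0>0$ such that the intervals $[\tau_j-2r_0,\tau_j+2r_0]$ are disjoint and contained in $(-1,1)$. The sample points $x_i=(t_i,z_i)$, $1\leq i\leq n$, are drawn independently from $\P$. We abbreviate $y_i=y(t_i)$ and $\rho_i=\rho(t_i)$.

\subsection{Two-layer neural networks}

Fix $q\in\{1,2\}$ and let $\sigma(\xi)=\xi_+=\max\{\xi,0\}$. For $\theta=(u,w,b)\in\R\times\R^D\times\R$ set $\sigma_\theta(x)=\sigma(ut+w\cdot z+b)$, and let $\Theta=\{\theta:|\theta|_q=1\}$.

\begin{definition}[Barron space]
For a signed measure $\mu$ on $\Theta$ with total variation $\|\mu\|$, set
\[
h_\mu=\int_\Theta\sigma_\theta\,\mu(\d\theta),\qquad W(\mu)=\int_\Theta|w|_q^q\,|\mu|(\d\theta).
\]
The Barron norm is $\|h\|_\B=\inf\{\|\mu\|:h=h_\mu\text{ on }[-1,1]^d\}$.
\end{definition}

For $q=1$ this is the path-norm used in \cite{EW}. For $q=2$ it is the norm induced by weight decay. It is then invariant under rotations of the data, so the relevant direction need not be a coordinate axis. The quantity $W(\mu)$ is the part of the norm which is spent on irrelevant coordinates. Functions in the unit ball are uniformly bounded and $1$-Lipschitz in $t$. We fix a positive multiple $h_0$ of the continuous piecewise linear function $y\rho$ which is represented by a measure of total variation at most one on $\{w=0\}$.

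We assume throughout that there exists $c_0>0$ such that
\begin{equation}\label{eq contraction}
\int_U\big|(u,\,w\cdot z+b)\big|_q\,\nu(\d z)\leq1-c_0\,|w|_q^q\qquad\forall\ \theta\in\Theta.
\end{equation}
For $q=1$ this follows from the triangle inequality if $\int|z_k|\,\d\nu\leq1-c_0$ for all $k$. For $q=2$ it follows from Jensen's inequality if $\nu$ is centered and its covariance matrix has norm less than one. The uniform distribution satisfies both conditions. We denote averages over $z$ by a bar, $\bar h(t)=\int h(t,z)\,\nu(\d z)$. By \eqref{eq contraction}, the function $\bar h_\mu$ is represented by a measure on $\{w=0\}$ of total variation at most $\|\mu\|-c_0W(\mu)$.

We treat two regimes.
\begin{itemize}
\item[(F)] \emph{Fixed dimension.} The problem and $d\geq2$ are fixed, $q\in\{1,2\}$, and $p=\frac{2(d-1)}{d+2}$. Equivalently, $\frac1p=\frac12+\frac3{2D}$.
\item[(H)] \emph{High dimension.} Here $q=1$, $\alpha\leq1$ and $p=2$. Both $d$ and $\nu$ may vary with $n$, subject to $\log d\leq(\log n)^A$. The numbers $A,c_0$, the function $y(t)$ and the law of $t$ are fixed, and constants do not depend on $d$ or $\nu$.
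\end{itemize}
We use three known results.

\begin{lemma}\label{lemma known}
\begin{enumerate}
\item \cite{Bach,EMW} For $q=1$, the Rademacher complexity of the unit ball of $\B$ on any $K$ points of $[-1,1]^d$ is at most $C\sqrt{\log(2d+2)/K}$, with an absolute constant $C$.
\item \cite{Matousek,Siegel} For every probability measure $\pi$ on the sphere $S^D$ and every $m\geq1$, there exists a probability measure $\pi'$ with at most $m$ atoms such that
\[
\sup_{\xi\in S^D}\left|\int|v\cdot\xi|\,(\pi-\pi')(\d v)\right|\leq C_D\,m^{-\frac12-\frac3{2D}}.
\]
\item \cite{MSX}, \cite[Theorem 2.3]{LMX} We have $\|h\|_\B\leq C_d\,\|h\|_{H^{(d+3)/2}(\R^d)}$.
\end{enumerate}
\end{lemma}

\subsection{Margin functionals}

\begin{definition}
If all margins $m_i=y_ih(x_i)$ are positive, set
\[
M_0(h)=\Big(\prod_{i=1}^nm_i\Big)^{\frac1n},\qquad M_\beta(h)=\Big(\frac1n\sum_{i=1}^nm_i^{-\beta}\Big)^{-\frac1\beta}\quad(0<\beta<\infty),\qquad M_\infty(h)=\min_im_i.
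\]
Otherwise set $M_\beta(h)=0$. We denote by $\hat\mu$ any maximizer of $M_\beta(h_\mu)$ subject to $\|\mu\|\leq1$, and we write $\hat h=h_{\hat\mu}$.
\end{definition}

Maximizers exist by compactness. Since $M_\beta(h_0)>0$ almost surely, they classify the sample correctly and satisfy $\|\hat\mu\|=1$. From now on $m_i=y_i\hat h(x_i)$.

\begin{remark}
Up to sign, these are the margin functionals of \cite[Section 2.3]{EW} for the empirical measure. Let $L$ be a positive increasing loss function, and minimize $\P_n[L(-yh)]$ subject to $\|h\|_\B\leq Q$. The minimal risk tends to zero as $Q\to\infty$, so all margins eventually lie in the tail of $L$. If $L(-m)=m^{-\beta}$ for large $m$, the minimizers for large $Q$ are therefore exactly the functions $Q\hat h$. For exponential tails, the normalized minimizers accumulate at maximizers of $M_\infty$. The functional $M_0$ is the limit of $M_\beta$ as $\beta\to0$. By Carath\'eodory's theorem some maximizer has at most $n+1$ neurons, so our results also cover maximizers among networks of any width larger than $n$.
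\end{remark}

For $\beta<\infty$ let $\ell(m)=(m^{-\beta}-1)/\beta$, interpreted as $-\log m$ if $\beta=0$, and let $\ell=\infty$ on $(-\infty,0]$. Then $\hat h$ minimizes the convex functional $F_n(h)=\P_n[\ell(yh)]$ in the unit ball. Set
\[
\omega_i=-\ell'(m_i)=m_i^{-\beta-1},\qquad\Lambda(g)=\frac1n\sum_{i=1}^n\omega_i\,y_i\,g(x_i),\qquad\lambda=\Lambda(\hat h)=\frac1n\sum_{i=1}^nm_i^{-\beta}.
\]

\begin{lemma}[Optimality condition]\label{lemma optimality}
If $\beta<\infty$, then $|\Lambda(g)|\leq\lambda\,\|g\|_\B$ for all $g\in\B$. If $\beta<\gamma$, then $c\leq\lambda\leq C$ with high probability.
\end{lemma}

\begin{proof}
For the first claim, differentiate $F_n$ at $\hat h$ along the segments to $\pm g/\|g\|_\B$. For the second, note that $m_i\leq C$ and $\lambda\leq\P_n[|h_0|^{-\beta}]$, and that $|h_0|^{-\beta}$ is $\P$-integrable if $\beta<\gamma$.
\end{proof}

For $\max\{\alpha,0\}\leq\beta\leq\infty$, our results are expressed in terms of
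\begin{equation}\label{eq scale}
\delta=\min\{\beta-\alpha,\,1\},\qquad a_n=n^{-\frac1{\gamma+p\delta}}.
\end{equation}

\section{A priori estimates}\label{section upper}

In this section we assume that $\max\{\alpha,0\}\leq\beta<\gamma$, so that $\gamma-\beta=1-\delta$. We work in either of the regimes (F) and (H).

\subsection{Traces on the interfaces}

An exact classifier vanishes on the interfaces. We first show that a network which fits the sample nearly does so, at a scale determined by its weights in the irrelevant directions. Let $\Theta_j$ be the set of $\theta\in\Theta$ for which $ut+w\cdot z+b$ vanishes somewhere on the $j$-th interface, and set
\[
R_j(\mu)=\int_{\Theta_j}|w|_1\,\d|\mu|\quad\text{in (F)},\qquad R_j(\mu)=\int_{\Theta}|w|_1\,\d|\mu|\quad\text{in (H)}.
\]
Neurons outside $\Theta_j$ are affine on the interface, and neurons in $\Theta_j$ satisfy $|u\tau_j+b|\leq|w|_1$. Hence the trace $f=h_\mu(\tau_j,\cdot)$ has the form
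\begin{equation}\label{eq trace form}
f(z)=\text{affine function}+\int_{S^D}\sigma\big(v\cdot(z,1)\big)\,\pi(\d v)
\end{equation}
with $\|\pi\|\leq2R_j(\mu)$. For $R\geq0$ let $a=a(R)$ be the solution of
\begin{equation}\label{eq a of R}
na^\gamma=1+(R/a)^p.
\end{equation}
The function $a(R)$ is increasing, $a(0)=n^{-1/\gamma}$, and $a(R)\leq Cn^{-1/(\gamma+p)}$ for bounded $R$. The next lemma does not involve $\beta$.

\begin{lemma}[Size of the trace]\label{lemma trace}
Let $\|\mu\|\leq1$ and assume that $h_\mu$ classifies the sample correctly. Set $f=h_\mu(\tau_j,\cdot)$ and $a=a(R_j(\mu))$. Then, uniformly in $\mu$ and $a\leq s\leq T\leq r_0$,
\[
\nu(|f|>s)\la\Big(\frac as\Big)^\gamma,\qquad\P_n\big(|t-\tau_j|\leq T,\ |f(z)|>s\big)\la\Big(\frac{aT}s\Big)^\gamma.
\]
\end{lemma}

\begin{proof}
{\bf Step 1.} The Chernoff bound on dyadic scales gives
\begin{equation}\label{eq counts}
\P_n(|t-\tau_j|\leq T)\la T^\gamma\qquad\forall\ T\geq n^{-1/\gamma}.
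\end{equation}
It also shows that, with high probability, both layers $\{0<\pm(t-\tau_j)\leq s\}$ contain at least $cns^\gamma$ sample points whenever $s_0:=(n^{-1}\log^2n)^{1/\gamma}\leq s\leq2r_0$.

By \eqref{eq counts}, the claims are trivial if $s/a$ is at most a fixed power of $\log n$. Since $a(2R)\leq2a(R)$ and $a(n^{-1/\gamma})\leq Ca(0)$, we may round $R_j(\mu)$ up to a dyadic number $R\geq n^{-1/\gamma}$ and take $a=a(R)$. It is thus enough to consider dyadic $s,T$ with $\max\{a,s_0\}\leq s\leq T\leq2r_0$, and to prove the claims with the threshold $5s$ on the left. There are $O(\log^3n)$ triples $(R,s,T)$. We fix one and allow exceptional events of probability $O(1/n)$. Since $h_\mu$ is $1$-Lipschitz in $t$ and fits the sample,
\begin{equation}\label{eq feasible}
y_if(z_i)>-s\qquad\text{whenever }|t_i-\tau_j|\leq s.
\end{equation}

{\bf Step 2.} Consider regime (F). Write $\sigma(\xi)=(\xi+|\xi|)/2$ in \eqref{eq trace form} and apply Lemma \ref{lemma known}(2) to the positive and negative parts of $\pi$. Then $f$ is uniformly within $s/2$ of an affine function plus $C(1+(R/s)^p)$ neurons, all with bounded parameters. Rounding the parameters yields a deterministic family $\mathcal N$ with
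\[
\log|\mathcal N|\leq C\big(1+(R/s)^p\big)\log n\leq Cna^\gamma\log n,
\]
such that every trace in question is uniformly within $s$ of some $\tilde f\in\mathcal N$. For $\tilde f\in\mathcal N$ consider the events
\[
E_1=\{|t-\tau_j|\leq s,\ y\tilde f(z)<-2s\},\qquad E_2=\{|t-\tau_j|\leq T,\ |\tilde f(z)|>4s\}.
\]
By the Chernoff bound and a union bound over $\mathcal N$, we have
\[
\P(E_1)\leq2\P_n(E_1)+Ca^\gamma\log n,\qquad\P_n(E_2)\leq2\P(E_2)+Ca^\gamma\log n
\]
for all $\tilde f$. If $\tilde f$ approximates $f$, then $\P_n(E_1)=0$ by \eqref{eq feasible}. Both labels occur next to the interface and $z$ is independent of $t$, so $\P(E_1)\geq cs^\gamma\nu(|f|>3s)$. This proves the first claim. The second follows since $\P(E_2)\leq CT^\gamma\nu(|f|>3s)$ and since $|f|>5s$ implies $|\tilde f|>4s$.

{\bf Step 3.} Consider regime (H). The function $\sigma(w\cdot z+b')-\sigma(b')$ does not change on $U$ if $b'$ is truncated to $[-|w|_1,|w|_1]$. Hence $|f-f(0)|\leq R$ and $\|f-f(0)\|_\B\leq3R$. Sample points of both labels lie within $s_0$ of the interface, so $|f(0)|\leq R+s_0$. Thus $f$ belongs to the Barron ball of radius $4R+s_0\la R$.

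Conditionally on the $t_i$, the $z_i$ in any layer are independent with law $\nu$. Let $\phi$ be one of the functions $(\xi-s)_+$, $(-\xi-s)_+$ and $(|\xi|-s)_+$. We apply Lemma \ref{lemma known}(1), contraction and the bounded differences inequality to a layer with at least $cns^\gamma$ points. Uniformly on the ball, the mean of $\phi(f(z_i))$ over the layer differs from $\int\phi(f)\,\d\nu$ by at most a power of $\log n$ times
\[
\frac R{\sqrt{ns^\gamma}}\leq s\Big(\frac as\Big)^{1+\gamma/2}\leq s\Big(\frac as\Big)^\gamma.
\]
Here we used \eqref{eq a of R} and $\gamma\leq2$. The two one-sided layers of width $s$ and \eqref{eq feasible} give $\int(|f|-s)_+\,\d\nu\la s(a/s)^\gamma$. The same bound follows for the mean of $(|f(z_i)|-s)_+$ over the layer of width $T$. Markov's inequality and \eqref{eq counts} imply both claims.
\end{proof}

\begin{corollary}\label{corollary trace}
Under the same conditions, $\int|f|^\gamma\,\d\nu\la a^\gamma$ and
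\[
\int|f|\,\d\nu\la a^{\gamma-\beta},\qquad\frac1n\sum_{|t_i-\tau_j|\leq r_0/2}\rho_i^{-\beta}\min\Big\{1,\frac{|f(z_i)|}{\rho_i}\Big\}\la a^{\gamma-\beta}.
\]
\end{corollary}

\begin{proof}
Since $f$ is bounded, the two integral estimates follow by integrating the tail bound. For the second one we use that $s^{-\alpha}\leq Cs^{-\beta}\leq Ca^{-\beta}$ for $a\leq s\leq C$.

In the sum, the points with $\rho_i\leq a$ contribute $\la a^{\gamma-\beta}$, by Markov's inequality and a union bound over dyadic values of $a$. For $T=2^ka$ we have
\[
\min\{T,|f|\}\leq a+\sum_{s=a,2a,4a,\dots,T/2}s\,1_{\{|f|>s\}}.
\]
By \eqref{eq counts} and Lemma \ref{lemma trace}, the points with $T/2<\rho_i\leq T$ therefore contribute $O(\log n)$ terms, each of which is
\[
\la T^{-\beta-1}s\Big(\frac{aT}s\Big)^\gamma=a^\gamma\,T^{\alpha-\beta}s^{-\alpha}\leq a^\gamma s^{-\beta}\leq a^{\gamma-\beta}.
\]
There are $O(\log n)$ values of $T$.
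\end{proof}

Away from the interfaces, we use the following estimate.

\begin{lemma}[Fluctuations]\label{lemma noise}
Uniformly in $\theta\in\Theta$ and $s\in\R$,
\[
\big|\P_n\big[1_{\{t\leq s\}}(\sigma_\theta-\bar\sigma_\theta)\big]\big|\la\frac{|w|_1}{\sqrt n}+\frac1n.
\]
\end{lemma}

\begin{proof}
Condition on the $t_i$, so that only $n+1$ values of $s$ matter. Fix one of them, a point $(u,b)$ of a grid of mesh $1/n$ in $[-1,1]^2$, and a dyadic number $\eps\in[1/n,C]$. Let $X$ be the supremum of the left hand side over $|w|_1\leq\eps$. Subtracting $\sigma(ut+b)$ from $\sigma_\theta$ does not change $\sigma_\theta-\bar\sigma_\theta$. Symmetrization and contraction therefore give
\[
\E X\leq4\,\E\sup_{|w|_1\leq\eps}\Big|\frac1n\sum_{i=1}^n\xi_i\,w\cdot z_i\Big|\leq C\eps\sqrt{\frac{\log(2d)}n},
\]
where the $\xi_i$ are independent random signs. Changing one $z_i$ changes $X$ by at most $2\eps/n$. The claim follows from the bounded differences inequality and a union bound over the polynomially many choices.
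\end{proof}

\subsection{Neurons near the interfaces}

The function $\theta\mapsto\Lambda(\sigma_\theta)/\lambda$ is a dual certificate in the sense of sparse deconvolution, see e.g.\ \cite{DP}. We show that its averaged version stays away from $\pm1$ at all neurons which could bend the decision boundary. No non-degeneracy assumption is needed.

\begin{lemma}[Gap in the optimality condition]\label{lemma gap}
There exist $r\in(0,r_0/3)$ and $c_1>0$ with the following property. Let
\begin{align*}
B'&=\{(u,b)\in\R^2:ut+b=0\text{ for some $t$ with }\rho(t)\leq2r\},\\
B&=\{\theta\in\Theta:ut+w\cdot z+b=0\text{ for some $z\in U$ and $t$ with }\rho(t)\leq r\}.
\end{align*}
Then, with high probability,
\begin{align}
|\Lambda(\sigma_{(u,0,b)})|&\leq\lambda\,|(u,b)|_q-r\,|u|&&\forall\ (u,b)\in B',\label{eq gap 1d}\\
|\Lambda(\bar\sigma_\theta)|&\leq\lambda-c_1\big(|w|_q^q+1_B(\theta)\big)&&\forall\ \theta\in\Theta.\label{eq gap}
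\end{align}
\end{lemma}

\begin{proof}
{\bf Step 1.} Fix $j$ and $u\in\{-1,1\}$. Set $\eta(\kappa)=\Lambda(\sigma_{(u,0,-u\kappa)})$ and $N(\kappa)=|(1,\kappa)|_q$. The function $\eta$ is continuous and piecewise linear, and by Lemma \ref{lemma optimality}
\[
|\eta|\leq\lambda N\leq C\quad\text{on }[-1,1],\qquad\eta''=\frac1n\sum_{i=1}^n\omega_i\,y_i\,\delta_{t_i}.
\]
Assume that $y=1$ immediately to the right of $\tau_j$, and otherwise consider $-\eta$. Then $\eta$ is convex on $[\tau_j,\tau_j+2r_0]$ and concave on $[\tau_j-2r_0,\tau_j]$. Comparison with the chords over the outer halves of these intervals shows that $\eta'(\tau_j\pm r_0)\leq C$. Integrating $\eta''$ from $\tau_j\pm r_0$ towards $\tau_j$, we obtain
\[
\eta'(\kappa)\leq C-\frac1n\sum_{3r<\pm(t_i-\tau_j)<r_0}\omega_i\qquad\text{for almost all $\kappa$ with }0<\pm(\kappa-\tau_j)<3r.
\]
For fixed $r$, Lemma \ref{lemma trace} shows that all but $o(n)$ of the points in this sum satisfy $|\hat h(\tau_j,z_i)|\leq3r$, and hence $m_i\leq2\rho_i$. By the law of large numbers, with high probability the subtracted term is at least
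\[
c\int_{3r}^{r_0}s^{\alpha-\beta-1}\,\d s,
\]
where $c$ does not depend on $r$. The integral diverges as $r\to0$ because $\beta\geq\alpha$. We can therefore fix $r$ such that, with high probability, $\eta'\leq-\lambda-1$ almost everywhere on $[\tau_j-3r,\tau_j+3r]$. Since $N$ is $1$-Lipschitz, for $|\kappa-\tau_j|\leq2r$ we find
\[
-\lambda N(\kappa)+r\leq\eta(\kappa+r)+(\lambda+1)r\leq\eta(\kappa)\leq\eta(\kappa-r)-(\lambda+1)r\leq\lambda N(\kappa)-r.
\]
This gives \eqref{eq gap 1d} by homogeneity.

{\bf Step 2.} We have $\Lambda(\bar\sigma_\theta)=\int\Lambda(\sigma_{(u,0,w\cdot z+b)})\,\nu(\d z)$. Lemma \ref{lemma optimality} and \eqref{eq contraction} give $|\Lambda(\bar\sigma_\theta)|\leq\lambda(1-c_0|w|_q^q)$. This implies \eqref{eq gap} unless $\theta\in B$ and $|w|_1\leq r/6$. In that case $|b|\leq|u|+|w|_1$, so $|u|\geq1/3$. The zero of $t\mapsto ut+w\cdot z+b$ then moves by at most $6|w|_1\leq r$ as $z$ varies in $U$. Hence
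\begin{equation}\label{eq B and B prime}
\theta\in B,\quad|w|_1\leq r/6\qquad\Rightarrow\qquad(u,w\cdot z+b)\in B'\quad\forall\ z\in U,
\end{equation}
and \eqref{eq gap 1d} improves the bound by $r/3$.
\end{proof}

We denote the slabs around the interfaces by $S_j=[\tau_j-r,\tau_j+r]\times U$, write $\bar h$ for the average of $\hat h$, and set
\[
G=W(\hat\mu)+|\hat\mu|(B).
\]

\begin{lemma}[Convergence]\label{lemma convergence}
We have $G\to0$. Furthermore, $\hat h$ converges uniformly on $[-1,1]^d$ to a deterministic function $h^*$ of $t$ alone, which is affine on each $S_j$ and satisfies $yh^*\geq c\rho$.
\end{lemma}

\begin{proof}
{\bf Step 1.} Let $\mathcal K\subset C^0[-1,1]$ be the compact convex set of functions represented by measures on $\{w=0\}$ of total variation at most one. The functional $F(h)=\int\ell(yh)\,\d\P$ is lower semi-continuous on $\mathcal K$, strictly convex where it is finite, and finite at $h_0$. It therefore has a unique minimizer $h^*$. Since $\ell$ is strictly decreasing, $h^*\notin(1-\eps)\mathcal K$ for every $\eps\in(0,1)$.

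Let $\ell_\eps$ agree with $\ell$ on $[\eps,\infty)$ and with its tangent at $\eps$ elsewhere, and define $F_\eps$ accordingly. The functions $\ell_\eps$ are convex and Lipschitz, and they increase to $\ell$ as $\eps\to0$. For fixed $\eps$, Jensen's inequality, Lemma \ref{lemma known}(1) and the law of large numbers give
\[
F_\eps(\bar h)\leq F_\eps(\hat h)\leq F_n(\hat h)+o(1)\leq F_n(h^*)+o(1)=F(h^*)+o(1).
\]
The continuous functionals $F_\eps$ increase to $F$, so their minima over any closed subset of $\mathcal K$ converge to the minimum of $F$ over that subset. It follows that
\[
\bar h\to h^*,\qquad F_n(h^*)-F_n(\hat h)\to0.
\]
Since $\bar h\in(1-c_0W(\hat\mu))\mathcal K$, we conclude that $W(\hat\mu)\to0$. Thus $|\hat h-\bar h|\leq2\int|w|_1\,\d|\hat\mu|\to0$, and $\hat h\to h^*$ uniformly.

{\bf Step 2.} Consider any representation $h^*=\int\sigma(ut+b)\,\d(\mu^+-\mu^-)$ in which $\mu^\pm\geq0$ and $\mu^++\mu^-$ is a probability measure on $\{|(u,b)|_q=1\}$. Points of $B'$ on this circle satisfy $|u|\geq1/2$. By \eqref{eq gap 1d} and the convexity of $F_n$,
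\[
\frac r2\,(\mu^++\mu^-)(B')\leq\lambda-\Lambda(h^*)\leq F_n(h^*)-F_n(\hat h)\to0.
\]
Hence $(\mu^++\mu^-)(B')=0$ for every such representation. In particular, $h^*$ is affine on each $S_j$.

Now take any sequence of measures $\mu_n$ of total variation one such that $W(\mu_n)\to0$ and $h_{\mu_n}\to h^*$. Project their positive and negative parts to the $(u,b)$-plane. Every weak limit point of the projections is a representation of the above type. As $B'$ is closed, its projected mass tends to zero. By \eqref{eq B and B prime} with $z=0$, and since $|\mu_n|(|w|_1>r/6)\to0$, we obtain $|\mu_n|(B)\to0$. Together with Step 1, this proves that $G\to0$.

{\bf Step 3.} Since $F(h^*)<\infty$, we have $yh^*>0$ almost everywhere. Thus $h^*(\tau_j)=0$, and the slope of $h^*$ on $S_j$ is non-zero. Passing to the limit in $\Lambda(h_0)\leq\lambda\leq C$ gives
\[
\int(|h^*|+\eps)^{-\beta-1}\rho\,\d\P\leq C\qquad\forall\ \eps>0.
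\]
As $h^*$ is a Lipschitz function of one variable and $\beta+1\geq1$, it cannot vanish at a point where $\rho>0$. Hence $yh^*\geq c\rho$.
\end{proof}

\subsection{Error estimates}

\begin{theorem}[A priori estimate: Power law loss]\label{theorem upper}
Consider a stripe problem which satisfies \eqref{eq contraction}, in regime {\rm(F)} or {\rm(H)}. Let $\max\{\alpha,0\}\leq\beta<1+\alpha$. Then every maximizer of $M_\beta$ satisfies
\[
\err(\hat h)\la a_n^\gamma=n^{-\frac{1+\alpha}{1+\alpha+p(\beta-\alpha)}},\qquad W(\hat\mu)\leq G\la a_n^{1-\delta}.
\]
\end{theorem}

\begin{proof}
{\bf Step 1.} We construct a competitor. Let $f_j=\hat h(\tau_j,\cdot)$, $R=\max_jR_j(\hat\mu)$ and $a=a(R)$. In both regimes $R\leq CG$. Neurons outside $B$ are affine on $S_j$, so there are numbers $\kappa_j$ such that
\begin{equation}\label{eq expansion}
\big|\hat h(t,z)-f_j(z)-\kappa_j(t-\tau_j)\big|\leq G\rho\qquad\text{on }S_j.
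\end{equation}
By Lemma \ref{lemma convergence}, $\kappa_j$ converges to the slope of $h^*$ on $S_j$. There is thus $c_2>0$ such that, with high probability, $y\kappa_j(t-\tau_j)\geq2c_2\rho$ on $S_j$ and $G\leq c_2$.

Fix continuous piecewise linear functions $\phi_j(t)$ which equal one on $S_j$ and zero on the other slabs. Set
\[
g=\bar h-\sum_{j=1}^J\bar h(\tau_j)\,\phi_j,\qquad\zeta=\max_j|\bar h(\tau_j)|.
\]
Corollary \ref{corollary trace} gives $\zeta\la a^{\gamma-\beta}$. Averaging \eqref{eq expansion} over $z$ shows that
\begin{equation}\label{eq competitor}
yg\geq c_2\rho,\qquad|\hat h-g|\leq|f_j|+2G\rho\qquad\text{on }S_j.
\end{equation}
We integrate \eqref{eq gap} against $|\hat\mu|$ and use $|\Lambda(\phi_j)|\leq C$ to obtain
\begin{equation}\label{eq basic}
c_1G\leq\Lambda(\hat h-\bar h)\leq\frac1n\sum_{i=1}^n\omega_i\big(m_i-y_ig(x_i)\big)+C\zeta.
\end{equation}

{\bf Step 2.} We estimate the terms near the interfaces. If $x_i\in S_j$ and the $i$-th term in \eqref{eq basic} is positive, then $m_i>y_ig(x_i)\geq c_2\rho_i$. By \eqref{eq competitor}, the term is at most
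\[
m_i^{-\beta}\min\Big\{1,\frac{|\hat h-g|(x_i)}{m_i}\Big\}\leq C_2\,\rho_i^{-\beta}\Big(\min\Big\{1,\frac{|f_j(z_i)|}{\rho_i}\Big\}+G\Big).
\]
Since $\beta<\gamma$, we can fix $r'\in(0,r]$ such that $C_2\,\P_n[\rho^{-\beta}1_{\{\rho\leq r'\}}]\leq c_1/2$ with high probability. By Corollary \ref{corollary trace}, the positive terms with $\rho_i\leq r'$ contribute at most
\[
\frac{c_1}2\,G+(\log n)^Ca^{\gamma-\beta}
\]
to \eqref{eq basic}. The negative terms with $\rho_i\leq r'$ contribute $-V$, where
\[
V=\frac1n\sum_{\rho_i\leq r'}\omega_i\big(y_ig(x_i)-m_i\big)_+.
\]

{\bf Step 3.} On $\{\rho>r'\}$, both $y\hat h$ and $y\bar h$ are bounded below by a positive constant with high probability. Replacing $g$ by $\bar h$ in the remaining terms therefore costs at most $C\zeta$. With $\bar m_i=y_i\bar h(t_i)$, the monotonicity of $m\mapsto m^{-\beta-1}$ gives
\[
\frac1n\sum_{\rho_i>r'}\omega_i(m_i-\bar m_i)\leq\frac1n\sum_{\rho_i>r'}\bar m_i^{-\beta-1}(m_i-\bar m_i)=\int_\Theta\P_n\big[\psi\,(\sigma_\theta-\bar\sigma_\theta)\big]\,\hat\mu(\d\theta),
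\]
where $\psi=y\,|\bar h|^{-\beta-1}1_{\{\rho>r'\}}$. The function $\psi$ depends only on $t$, and its supremum norm and total variation are at most $C$. By summation by parts and Lemma \ref{lemma noise}, the last integral is
\[
\la\frac1{\sqrt n}\int|w|_1\,\d|\hat\mu|+\frac1n\leq C\sqrt{\frac Gn}+\frac1n.
\]

{\bf Step 4.} We insert these bounds into \eqref{eq basic} and apply Young's inequality to $\sqrt{G/n}$. Since $1/n\leq a^\gamma\leq a^{\gamma-\beta}$, we find that $G+V\la a^{\gamma-\beta}=a^{1-\delta}$. Now \eqref{eq a of R} and $R\leq CG$ imply $na^\gamma\la a^{-p\delta}$. Hence
\begin{equation}\label{eq conclusion}
a\la a_n,\qquad G+V\la a_n^{1-\delta}.
\end{equation}
By Lemma \ref{lemma convergence}, with high probability no point outside the slabs is misclassified. By \eqref{eq expansion}, a misclassified point of $S_j$ satisfies $c_2\rho\leq|f_j(z)|$. Corollary \ref{corollary trace} therefore yields
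\[
\err(\hat h)\leq C\sum_{j=1}^J\int|f_j|^\gamma\,\d\nu\la a^\gamma\la a_n^\gamma.\qedhere
\]
\end{proof}

\begin{remark}
For $\alpha=\beta=0$, the theorem gives $\err(\hat h)\la1/n$ in both regimes. Only the logarithms can be improved uniformly in the position of the interfaces. Indeed, let $t$ be uniform and $J=1$. The problems with $\tau_1=0$ and $\tau_1=1/n$ produce the same labelled sample with probability at least $1/2$, while their labels differ on a set of probability $1/(2n)$.
\end{remark}

\section{Lower bounds}\label{section lower}

In this section we work in regime (F) with $d\geq4$. We assume that $\nu$ has a density which is bounded above and below by positive constants on $U$.

\subsection{Fitting the boundary layer}

We need to know how much norm it takes to fit the sample points near an interface, and that this much norm does not suffice to fit them by thin spikes. Arguments of this type, including bumps scaled to nearest neighbour distances, were used for kernel regression by Rakhlin and Zhai \cite{RZ}.

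\begin{lemma}[Interpolation]\label{lemma interpolation}
Let $s=s_n\leq r_0$ be deterministic and $K=ns^\gamma\geq1$. Then there exists a function $v$ such that $|v|\leq1$, $v(x_i)=y_i$ whenever $\rho_i\leq s$, and $\|v\|_\B\la K^{1/p}$.
\end{lemma}

\begin{proof}
Let $I=\{i:\rho_i\leq s\}$. Choose a smooth function $\phi:\R^d\to[0,1]$ which is supported in the open unit ball and satisfies $\phi(0)=1$. Set
\[
\eps_i=\min\Big\{K^{-1/D},\ \frac12\min_{k\in I\setminus\{i\}}|z_i-z_k|_2\Big\},\qquad v(x)=\sum_{i\in I}y_i\,\phi\Big(\frac{x-x_i}{\eps_i}\Big).
\]
The bumps have disjoint supports, which gives the first two properties. For $\eps=2^{-l}K^{-1/D}$ with $l\geq0$, let $v_\eps$ be the part of the sum with $\eps/2<\eps_i\leq\eps$, and let $K_\eps$ be its number of terms. We have $\E K_\eps\leq CK^2\eps^D$, by counting points if $l=0$ and close pairs if $l\geq1$. Moreover,
\[
\|v_\eps\|_{H^{(d+3)/2}}^2\leq\|v_\eps\|_{L^2}\,\|v_\eps\|_{H^{d+3}}\leq C\sqrt{K_\eps\eps^d}\,\sqrt{K_\eps\eps^{-d-6}}=CK_\eps\eps^{-3}.
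\]
Since $D\geq3$, Lemma \ref{lemma known}(3) gives $\E\|v_\eps\|_\B\leq CK\eps^{(D-3)/2}\leq CK^{1/p}$. The probability that some $\eps_i$ is smaller than $1/n$ is at most $CK^2n^{-D}\to0$. We sum over the remaining $O(\log n)$ scales and apply Markov's inequality.
\end{proof}

\begin{lemma}[No thin spikes]\label{lemma spikes}
Let $z_1,\dots,z_K$ be independent with law $\nu$, and let $\log K\leq\Gamma=K^{o(1)}$. With probability tending to one as $K\to\infty$, the following holds. If $f$ is of the form \eqref{eq trace form} with $\|\pi\|\leq\Gamma K^{1/p}$, and if $|f(z_i)|\geq1$ for at least $K/2$ indices, then
\[
\nu\big(|f|\geq1/8\big)\geq c\,\Gamma^{-2D-1}.
\]
\end{lemma}

\begin{proof}
{\bf Step 1.} Let $\eps=K^{-1/D}\Gamma^{-2}$ and $U'=[-1+\eps,1-\eps]^D$. For $e\in[-\eps,\eps]^D$ set
\[
\Delta_ef(z)=2f(z)-f(z+e)-f(z-e)\quad\text{on }U',\qquad\Delta_ef=0\quad\text{on }U\setminus U'.
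\]
This operator annihilates affine functions. For a neuron $f_v=\sigma(v\cdot(z,1))$ with $v\in S^D$, the function $\Delta_ef_v$ is bounded by $C\eps$ and vanishes outside a slab of width $C\eps$. Its second moment is therefore at most $C\eps^3$. It is also Lipschitz in $v$. Bernstein's inequality on a net of mesh $K^{-2}$ in $S^D$ gives, for independent random signs $\xi_i$,
\[
\E\sup_{v\in S^D}\Big|\frac1K\sum_{i=1}^K\xi_i\,\Delta_ef_v(z_i)\Big|\leq C\Big(\sqrt{\frac{\eps^3\log K}K}+\frac{\eps\log K}K+\frac1{K^2}\Big)\leq CK^{-1/p}\,\Gamma^{-5/2}.
\]
Let $\chi(\xi)=\min\{1,(2|\xi|-1)_+\}$, and let $\Phi_f(z)$ be the mean of $\chi(\Delta_ef(z))$ over $e\in[-\eps,\eps]^D$. We symmetrize and contract for each $e$, and then average over $e$. This yields
\[
\E\sup_f\Big|\frac1K\sum_{i=1}^K\Phi_f(z_i)-\int\Phi_f\,\d\nu\Big|\leq C\,\Gamma^{-3/2}\to0,
\]
where the supremum is over all $f$ with $\|\pi\|\leq\Gamma K^{1/p}$. With probability tending to one, this supremum is at most $1/8$. By the Chernoff bound we may also assume that at most $K/8$ points lie outside $U'$, and that no cube of side length $2\eps$ contains more than $C\log K$ points.

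{\bf Step 2.} Let $E=\{z\in U:|f(z)|\geq1/8\}$. If none of the points $z,z\pm e$ lies in $E$, then $\chi(\Delta_ef(z))=0$. Hence $\int\Phi_f\,\d\nu\leq C\nu(E)$. On the other hand, if $z\in U'$ and $|f(z)|\geq1$, then
\[
1\leq\chi(\Delta_ef(z))+1_E(z+e)+1_E(z-e).
\]
This applies to at least $3K/8$ sample points. The mean of $\sum_i1_E(z_i\pm e)$ over $e$ is at most $C\eps^{-D}\nu(E)\log K$. Averaging over $i$ and $e$, we obtain
\[
\frac38\leq\frac18+C\nu(E)+\frac{C\log K}{K\eps^D}\,\nu(E)\leq\frac18+C\,\Gamma^{2D+1}\nu(E).\qedhere
\]
\end{proof}

\subsection{Sharpness of the estimates}

We next show that the maximizer does push most points of the boundary layer away from its decision boundary.

\begin{lemma}[Few small margins]\label{lemma margins}
Let $0\leq\beta\leq\infty$ and $\beta>\alpha$. If $C'$ is large enough and $s=a_n(\log n)^{-C'}$, then with high probability at most $ns^\gamma/\log n$ sample points satisfy $m_i\leq2s$.
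\end{lemma}

\begin{proof}
Write $a=a_n$. For finite $\beta$ it suffices to prove that
\begin{equation}\label{eq dual mass}
\frac1n\sum_{i=1}^n\omega_i\la a^{\alpha-\beta}.
\end{equation}
Indeed, the number of points with $m_i\leq2s$ is at most $(2s)^{\beta+1}\sum_i\omega_i\la ns^\gamma(s/a)^{\beta-\alpha}$, with a logarithmic factor which does not depend on $C'$.

{\bf Step 1.} Let $\beta<\gamma$, so that $\alpha-\beta=-\delta$. We use the notation from the proof of Theorem \ref{theorem upper}. A point with $a<\rho_i\leq r'$ and $m_i\leq c_2\rho_i/2$ satisfies $y_ig(x_i)-m_i\geq c_2a/2$ by \eqref{eq competitor}. All other points with $\rho_i>a$ satisfy $\omega_i\leq C\rho_i^{-\beta-1}$. By \eqref{eq conclusion} and Markov's inequality,
\[
\frac1n\sum_{\rho_i>a}\omega_i\leq\frac{2V}{c_2a}+C\,\P_n\big[\rho^{-\beta-1}1_{\{\rho>a\}}\big]\la a^{-\delta}.
\]
Let $v$ be the function from Lemma \ref{lemma interpolation} for the layer of width $a$. Then $\|v\|_\B\la(na^\gamma)^{1/p}=a^{-\delta}$, and Lemma \ref{lemma optimality} gives
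\[
\frac1n\sum_{\rho_i\leq a}\omega_i-\frac1n\sum_{\rho_i>a}\omega_i\leq\Lambda(v)\leq\lambda\|v\|_\B\la a^{-\delta}.
\]
This proves \eqref{eq dual mass}.

{\bf Step 2.} Let $\beta\geq\gamma$, so that $\delta=1$. Choose $C$ such that $|h_0|\geq2a$ on $\{\rho>Ca\}$, and let $v$ be the function from Lemma \ref{lemma interpolation} for the layer of width $Ca$. Then $h_1=h_0+av$ satisfies
\[
\|h_1\|_\B\la1,\qquad y_ih_1(x_i)\geq c\max\{a,\rho_i\}\quad\forall\ i.
\]
If $\beta=\infty$, comparison with $h_1/\|h_1\|_\B$ gives $\min_im_i\ga a$, which proves the lemma. If $\beta<\infty$, the same comparison gives $\lambda\la\P_n[\max\{a,\rho\}^{-\beta}]\la a^{\gamma-\beta}$. Now \eqref{eq dual mass} follows from
\[
\frac{ca}n\sum_{i=1}^n\omega_i\leq\Lambda(h_1)\leq\lambda\|h_1\|_\B.\qedhere
\]
\end{proof}

\begin{theorem}[Lower bound]\label{theorem lower}
Consider a stripe problem in fixed dimension $d\geq4$ which satisfies \eqref{eq contraction}, and assume that the density of $\nu$ is bounded above and below. Let $0\leq\beta\leq\infty$ and $\beta>\alpha$. Then every maximizer of $M_\beta$ satisfies
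\[
\err(\hat h)\ga a_n^\gamma,\qquad W(\hat\mu)\ga a_n^{1-\delta},
\]
where $\delta$ and $a_n$ are given by \eqref{eq scale}.
\end{theorem}

\begin{proof}
{\bf Step 1.} Take $s$ as in Lemma \ref{lemma margins}. Set $f=\hat h(\tau_1,\cdot)$ and $R=R_1(\hat\mu)$. Then
\begin{equation}\label{eq crossing mass}
R\leq C\,|\hat\mu|(\Theta_1)\la a_n^{1-\delta}.
\end{equation}
For $\delta<1$ this follows from Theorem \ref{theorem upper}, since $\Theta_1\subseteq B$. For $\delta=1$ it is trivial.

Let $I=\{i:|t_i-\tau_1|\leq s\}$ and $K=|I|$. With high probability $K$ is comparable to $ns^\gamma$, which equals $a_n^{-p\delta}$ up to logarithms. In particular, $K$ grows like a power of $n$. By Lemma \ref{lemma margins}, at least half of the indices in $I$ satisfy $m_i>2s$, and thus $|f(z_i)|\geq s$. By \eqref{eq crossing mass}, we have $R/s\la K^{1/p}$.

Conditionally on the $t_i$, the points $z_i$ with $i\in I$ are independent with law $\nu$. Lemma \ref{lemma spikes} holds simultaneously for all admissible functions, so we may apply it to $f/s$, with a power of $\log n$ as $\Gamma$. We conclude that
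\begin{equation}\label{eq fat trace}
\nu(|f|\geq s/8)\ga1.
\end{equation}
If $|f(z)|\geq s/8$, then $\hat h(\cdot,z)$ has constant sign on $(\tau_1-s/8,\tau_1+s/8)$ and misclassifies one half of this interval. Hence $\err(\hat h)\ga s^\gamma\ga a_n^\gamma$.

{\bf Step 2.} Comparing \eqref{eq fat trace} with Lemma \ref{lemma trace}, we see that $a(R)\ga a_n$. By \eqref{eq a of R},
\[
1+\big(R/a(R)\big)^p\ga na_n^\gamma=a_n^{-p\delta}.
\]
Since $\delta>0$, this implies $R\ga a_n^{1-\delta}$. The Cauchy--Schwarz inequality gives $R^2\leq C\,|\hat\mu|(\Theta_1)\,W(\hat\mu)$, and the second claim follows from \eqref{eq crossing mass}.
\end{proof}

Theorems \ref{theorem upper} and \ref{theorem lower} together determine the exponent.

\begin{corollary}[Learning curve]\label{corollary curve}
Under the assumptions of Theorem \ref{theorem lower}, if $\beta<1+\alpha$, then
\[
-\frac{\log\err(\hat h)}{\log n}\ \to\ \frac{1+\alpha}{1+\alpha+\frac{2(d-1)}{d+2}\,(\beta-\alpha)}\qquad\text{in probability}.
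\]
With high probability, the error of every maximum margin classifier is larger than that of $\hat h$ by a positive power of $n$.
\end{corollary}

\section{Concluding Remarks}

For touching classes, the tail of the loss function decides how much of its norm a network spends on fitting individual sample points near the class boundary, and through this the rate at which it learns. For stripe problems we have obtained
\begin{enumerate}
\item a priori estimates for heavy tails in fixed and in high dimension, including the optimal rate $1/n$ (Theorem \ref{theorem upper}),
\item matching lower bounds in fixed dimension $d\geq4$ (Theorem \ref{theorem lower}), and
\item a polynomial advantage of these tails over cross-entropy loss (Corollary \ref{corollary curve}).
\end{enumerate}

For $\beta\geq1+\alpha$ we have proved only lower bounds, which is what the comparison requires. Our results concern global maximizers of the margin functional. Chizat and Bach \cite{CB} relate such maximizers to gradient flow training for exponential tails, under convergence assumptions. We have not studied the corresponding question for power laws, or the training time. The proofs use that the irrelevant coordinates are independent of $t$, and Lemma \ref{lemma gap} uses that only one coordinate is relevant. It remains open how the exponent depends on the tail when the class boundary is curved and involves several coordinates.

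\end{document}
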